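# Dynamic Base Conversion: Entropy Coding in Constant Time per Symbol and per Weight Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Most lossless compressors end in an entropy coder, and in an adaptive compressor the coding distribution changes from one symbol to the next. Standard coders follow these changes by maintaining cumulative frequencies, which costs $\Theta(\log\sigma)$ time per operation for $\sigma$ symbols with word-sized weights. The coder of iFlow needs no such table, but it handles only uniform distributions.

We show that constant time is achievable on a word RAM for every distribution given by integer weights whose total fits in a $w$-bit word, under arbitrary changes to individual weights. We first introduce the Hole-Filling Transform (HFT) and use it to maintain an exact bijection between weighted symbols and an interval of integers. From this bijection we derive Dynamic Base Conversion (DBC), a deterministic coder with a two-pass encoder. After $O(\sigma+w^2)$ set-up time, DBC takes worst-case constant time per symbol and per update, and exceeds the ideal codelength of the whole message by at most $3w+2$ bits. A randomized one-pass version uses $O(\sigma+w^2)$ words and amortized constant time. It is always lossless, and its total excess is at most $7w+2$ bits with probability at least $1-2^{-w}$.

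## 1 Introduction

The speed of a lossless compressor depends on two components: the model, which assigns probabilities, and the entropy coder, which turns them into bits. For a fixed distribution, precomputed tables make the coder fast. Good models, however, keep changing their distribution.

Zhang, Kang, Ryder and Li [1] identified such *dynamic* entropy coding as a bottleneck of flow-based compression, and singled out the decoder's binary search as one cause. Their method, iFlow, arranges for its flow layers to call only a uniform coder, which takes constant time per symbol. This raises a basic question: **can a changing non-uniform distribution also be coded in constant time, without losing compression?**

We study the classical form of the question, in which the model holds a table of $\sigma$ weights and may overwrite any entry at any time. Arithmetic coding [2] and range asymmetric numeral systems (rANS) [3] use the cumulative sums of this table. Fenwick trees [4] were designed for this purpose and take $O(\log\sigma)$ time. Pătraşcu and Demaine [5] proved that no structure for word-sized cumulative sums does better. The constant-time coders that we know of restrict the model or give up some compression.

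We answer the question affirmatively. Our starting point is the Modular Scale Transform of iFlow, which decodes one uniform digit, applies an integer bijection, and encodes another. This pattern does not require the bijection to be monotone, and the logarithmic barrier disappears once monotonicity is dropped. For integer weights with a word-sized total, we prove three results.

- A suitable bijection can be evaluated, inverted and updated deterministically in worst-case constant time (Theorem 5).
- It gives a two-pass entropy coder with the same time bounds and $O(w)$ bits of total redundancy on every message (Theorem 6).
- The coder can run in one pass with $O(\sigma+w^2)$ words of memory. The time bound is then amortized, and the $O(w)$ redundancy holds with high probability (Theorem 7).

Apart from set-up, entropy coding therefore costs only a constant factor more than reading the symbols and the model's updates.

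## 2 Exact Bijections for Changing Weights

Write $[N]=\{0,\dots,N-1\}$, and let $\log$ have base 2. We use the standard word RAM, in which arithmetic (including multiplication and division), shifts and Boolean operations on $O(w)$-bit integers take constant time. The leading bit of such an integer can also be found in constant time [6].

The alphabet is $[\sigma]$, with $\sigma<2^w$ and $w\ge8$. Symbol $s$ has an integer weight $a_s\ge0$, and the total $W=\sum_s a_s$ stays below $2^w$. An *update* replaces one weight by any value that respects this bound. All proofs are in the Appendix.

### 2.1 Numberings

Let $\mathbf a$ be a vector of nonnegative integers with total $W_{\mathbf a}$. A **numbering** of $\mathbf a$ is a bijection

$$\varphi_{\mathbf a}:\{(s,r):r\in[a_s]\}\longrightarrow[W_{\mathbf a}].$$

We call $\mathbf a$ **fast** if, from the data we maintain, any entry, the total, $\varphi_{\mathbf a}$ and $\varphi_{\mathbf a}^{-1}$ can each be evaluated in worst-case constant time.

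Cumulative frequencies give one numbering, but we may use any other, including one that depends on the history of updates. For example, if weights only grow in steps of one, each new unit can take the next free position. Large decreases are the difficulty. They leave holes of arbitrary length, and repeatedly moving other symbols into the holes breaks those symbols into more and more pieces.

### 2.2 Hole-Filling Transform

We fill holes implicitly. Suppose that $\mathbf b$ has been numbered and that a part $\mathbf h\le\mathbf b$ of it has become holes. We number the holes separately, and assign hole number $z$ to unit number $z$ of a third vector $\mathbf c$. Alg. 1 evaluates this assignment on demand.

**Algorithm 1. Hole-Filling Transform (HFT): a numbering of $\mathbf c+\mathbf b-\mathbf h$.**

| Forward: $(e,r)\mapsto y$ | Inverse: $y\mapsto(e,r)$ |
|---|---|
| 1. If $r\ge c_e$, return $\varphi_{\mathbf b}(e,h_e+r-c_e)$. | 1. If $y\ge W_{\mathbf b}$, return $\varphi_{\mathbf c}^{-1}(y-W_{\mathbf b}+W_{\mathbf h})$. |
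| 2. $z\gets\varphi_{\mathbf c}(e,r)$. | 2. $(e,i)\gets\varphi_{\mathbf b}^{-1}(y)$. |
| 3. If $z<W_{\mathbf h}$, return $\varphi_{\mathbf b}(\varphi_{\mathbf h}^{-1}(z))$. | 3. If $i<h_e$, return $\varphi_{\mathbf c}^{-1}(\varphi_{\mathbf h}(e,i))$. |
| 4. Return $W_{\mathbf b}+z-W_{\mathbf h}$. | 4. Return $(e,c_e+i-h_e)$. |

**Proposition 1.** *Let $\mathbf b,\mathbf c,\mathbf h$ be fast vectors on a common index set, and let $B$ be a positive $O(w)$-bit integer.*

1. *The vectors $\mathbf b+\mathbf c$ and $B\mathbf c$ are fast.*
2. *If $\mathbf h\le\mathbf b$ entrywise and $W_{\mathbf h}\le W_{\mathbf c}$, then $\mathbf c+\mathbf b-\mathbf h$ is fast.*
3. *Suppose the indices of a vector are split into groups, and the group of an index can be found in constant time. If the restriction to each group and the vector of group totals are fast, then the whole vector is fast.*

Our plan is to split each weight into a coarse part and a remainder. The coarse parts are simple enough to number directly, and they serve as $\mathbf c$. The remainders are written to append-only lists.

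### 2.3 Ledgers

A **ledger** represents a set of weighted symbols under insertion and deletion. Each present symbol owns one *live record*, which contains its weight. Records belong to an old or a new *generation*. Each generation has two append-only lists: an *issue list* of all its records, and a *death list* of those that are no longer live.

An insertion issues a record in the new generation. A deletion kills a record by appending it to the death list of its own generation. Either operation is followed by two maintenance steps:

1. Twice, if the old generation has a live record, kill it and issue a copy in the new generation.
2. If the old generation now has no live record, discard it, declare the new generation old, and open an empty new one.

**Proposition 2.** *Each ledger operation makes $O(1)$ changes, counting the disposal of a list as one change. A ledger with $k$ present symbols holds at most $9k+14$ records, and the indicator vector $\mathbf 1_{\rm live}$ of its live records is fast.*

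We will take $\mathbf b$ from the issue lists and $\mathbf h$ from the death lists.

### 2.4 Two Building Blocks

#### 2.4.1 Many Similar Weights

Suppose all weights lie in $[\kappa B,(\kappa+1)B)$. We give every symbol the coarse part $(\kappa-1)B$. The remainders then lie in $[B,2B)$, so a list of them can be searched by direct addressing.

**Proposition 3.** *Let $\kappa\ge64$ and $B\ge1$ be integers. A set of $k$ symbols with weights in $[\kappa B,(\kappa+1)B)$ can be kept fast under insertions and deletions. Each takes worst-case constant time, and the structure consists of $O(1)$ resizable arrays of $O(k+1)$ words.*

#### 2.4.2 Few Arbitrary Weights

Weights of very different sizes create a second problem. One update can shrink $W$ by a factor of $2^{\Theta(w)}$, leaving too little weight to fill the existing holes. The split into coarse parts and remainders must then change for all records at once.

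We therefore choose the split *at query time*. For a small number of symbols, a constant number of words per record describes the lists of remainders for all the necessary scales simultaneously.

**Proposition 4.** *Let $m=\lceil4w^{1/3}\rceil$. A vector of $m$ weights with total below $2^w$ can be kept fast under arbitrary updates, in worst-case constant time per update, with $O(w)$ words and $O(w)$ set-up time.*

### 2.5 Building the Full Numbering

We classify weights by their bit length and their seven leading bits. This gives at most $64w\le m^3$ classes. Proposition 3 handles the symbols within a class, and three levels of Proposition 4 handle the class totals.

**Theorem 5.** *For $\sigma$ nonnegative integer weights with total $W<2^w$, a deterministic data structure maintains a bijection*

$$\varphi:\{(s,r):r\in[a_s]\}\longrightarrow[W]$$

*and supports $\varphi$, $\varphi^{-1}$ and arbitrary updates in worst-case constant time. It uses $O(\sigma+w^2)$ words and is built in $O(\sigma+w^2)$ time. Queries do not modify it.*

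## 3 Dynamic Base Conversion

Consider a message $s_1,\dots,s_n$. The encoder and decoder share the initial weights. Before each symbol, the model may make any number of updates, determined by the earlier symbols and shared side information. Let $u$ be the total number of updates, and assume $n,u<2^w$. The decoder either knows $n$ or recognizes an end-of-message symbol.

Let $p_t=a_{s_t}/W>0$ be the probability of $s_t$ when it is coded. The ideal codelength is

$$L^*=\sum_{t=1}^n\log\frac1{p_t}.$$

We make no assumption on how the message was generated. The model's own time and memory are not counted.

### 3.1 Lossless Compression in Two Passes

To encode $s$, we *decode* a uniform digit $r\in[a_s]$ and *encode* the uniform digit $\varphi(s,r)\in[W]$. The net cost is $\log W-\log a_s$, whatever the value of $r$. This is the pattern of the Modular Scale Transform, with our numbering as the bijection.

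We apply the two uniform operations to the leading digit of a number $X\in[0,N)$. Put $\delta(N)=2^{\lfloor\log N\rfloor-3w}$ and $N_0=1$. Using the weights in force at step $t$, define

$$q_t=\delta(N_{t-1})\left\lfloor\frac{N_{t-1}}{W\,\delta(N_{t-1})}\right\rfloor,\qquad N_t=a_{s_t}q_t. \tag{1}$$

Let $\varphi_t$ be the numbering at that step.

**Algorithm 2. One step of Dynamic Base Conversion (DBC).**

| Encode $s_t$, given $X_t$ | Decode, given $X_{t-1}$ |
|---|---|
| 1. $r\gets\lfloor X_t/q_t\rfloor$. | 1. $y\gets\lfloor X_{t-1}/q_t\rfloor$. |
| 2. $y\gets\varphi_t(s_t,r)$. | 2. $(s_t,r)\gets\varphi_t^{-1}(y)$. |
| 3. $X_{t-1}\gets X_t+(y-r)q_t$. | 3. $X_t\gets X_{t-1}-(y-r)q_t$. |

The encoder first runs the model forwards, recording $s_t$, $q_t$ and every overwritten memory cell. It then sets $X_n=0$ and runs backwards, undoing the updates. The codeword is the binary expansion of $X_0$ to $\log(1/\delta(N_{n-1}))$ places. The decoder runs only forwards.

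**Theorem 6.** *In the setting of this section, DBC is deterministic and has the following properties for every message and every sequence of updates.*

**P1.** *The decoder recovers the message and reads exactly the bits of the codeword.*

**P2.** *The codeword has at most $L^*+3w+2$ bits.*

**P3.** *After $O(\sigma+w^2)$ set-up time, each symbol and each update takes worst-case constant time, in the decoder and in each pass of the encoder. The decoder uses $O(\sigma+w^2)$ words, and the encoder uses $O(n+u)$ more.*

If $\sigma$, $u$ and the weights are polynomial in $n$, we may take $w=O(\log n)$. The redundancy of the entire message is then $O(\log n)$.

### 3.2 Lossless Compression in One Pass

Like rANS, the encoder above runs backwards and stores its input. Restarting it in blocks bounds the memory, but can waste $\Theta(w)$ bits per block. We now remove this loss.

The backward map of a block is a translation on each cell of a fine grid. To finish the block, the encoder therefore needs to know only which cell will contain the code of the remaining message. It can learn this by switching briefly to ordinary arithmetic coding, until the current interval is much shorter than a cell. A random shift makes it unlikely that this interval straddles two cells.

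Put $\Lambda=\sigma+w^2$. The encoder draws $\theta$ uniformly from $2^{-2w}[2^{2w}]$ and writes it in a $2w$-bit header. Both sides start from $N=1$, repeat Alg. 3, and stop immediately after the last symbol.

**Algorithm 3. One round of one-pass DBC.**

1. **Fast stretch.** Build the structure of Theorem 5 from the current weights. Process the next $\Lambda$ operations (symbols or updates) with it. The encoder only records its forward pass.
2. **Shift.** Set $\rho\gets\delta(N)$, $A\gets\theta\rho$ and $N\gets N-\rho$. The decoder subtracts $\theta\rho$ from $X$.
3. **Interval stretch.** While $N>2^{-2w}\rho$, apply Eq. (1) with a numbering of the form $\varphi(s,r)=C_s+r$, specified in Appendix A.7. After each symbol, add $C_{s_t}q_t$ to $A$.
4. **Cut.** If a multiple of $\rho$ lies strictly inside $[A,A+N)$, replace this interval by the longer of its two parts, taking the left part in a tie. The decoder subtracts the change in $A$ from $X$.
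5. **Output.** The encoder runs the fast stretch backwards from the point $A$ and adds the result to the codeword, viewed as a binary fraction.

When the message ends, the encoder performs Step 5 with the current $A$, or with $A=0$ if it is still in Step 1.

**Theorem 7.** *In the setting of this section, fix any message and sequence of updates, independently of $\theta$. One-pass DBC has the following properties.*

**P1.** *The decoder recovers the message for every $\theta$.*

**P2.** *With probability at least $1-2^{-w}$, the output has at most $L^*+7w+2$ bits, including the header. For every $\theta$, it has at most $L^*+7w+2+(n+u)/\Lambda$ bits.*

**P3.** *The encoder and decoder each make one pass, use $O(\sigma+w^2)$ words, and take total time $O(n+u+\sigma+w^2)$.*

## 4 Comparison with the State of the Art

Table 1 compares the asymptotic costs of the coders.

**Table 1. Time per operation on a word RAM.**

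| Coder | Distributions | Symbol | Update |
|---|---|---|---|
| Arithmetic coding, Fenwick tree [4] | arbitrary updates | $O(\log\sigma)$ | $O(\log\sigma)$ |
| Arithmetic coding, structure of [5] | updates by $\pm1$ | $O(1+\log_w\sigma)$ | $O(1+\log_w\sigma)$ |
| rANS, alias table [7, 8] | static, rebuilt on update | $O(1)$ | $O(\sigma)$ |
| Adaptive prefix coding [9] | counts; loses up to about one bit per symbol | $O(1)$ | $O(1)$ |
| Uniform coder of iFlow [1] | uniform | $O(1)$ | no table |
| **DBC** | **arbitrary updates** | $O(1)$ | $O(1)$ |

**Coders with ordered intervals.** A better implementation of the usual coders cannot match DBC. The lower bound of [5] applies even when their interval boundaries are only approximate.

**Proposition 8.** *Fix $0<\gamma\le1$, and let $w=\Theta(\log\sigma)$ and $\varepsilon\le\sigma^{-\gamma}$. Suppose a data structure supports arbitrary updates and returns any requested one of the boundaries $0\le\lambda_0\le\dots\le\lambda_\sigma\le1$, where*

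$$\lambda_{s+1}-\lambda_s\ge(1-\varepsilon)a_s/W\quad\text{for all }s.$$

*Then it needs $\Omega(\log\sigma)$ amortized memory probes per operation.*

DBC gives each symbol a set of relative measure at least $(1-2^{-2w})a_s/W$. It avoids the bound because these sets are not ordered intervals.

**Models.** Any model that changes $O(1)$ weights per symbol can now be coded in time $O(n+\sigma+w^2)$. This includes the Krichevsky–Trofimov estimator, sliding-window counts, and weights that are arbitrary integer functions of a symbol's count. It also includes event sequences in which each event changes the rates of a bounded number of other events by arbitrary amounts.

## 5 Related Work

Adaptive arithmetic coding [2] motivated a line of work on cumulative frequency tables [4, 10], and the complexity of maintaining such tables was settled in [5]. Other methods gain speed by approximating the distribution. Ryabko, Astola and Egiazarian [11] group symbols and code uniformly within each group. Gagie and Nekrich [9] obtain worst-case constant time with adaptive prefix codes. Updating an array that is stored in compressed form [12] is sometimes also called dynamic arithmetic coding, but it is a different problem.

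Decoding a digit in order to recover its bits later is the idea of bits-back coding [13, 14]; we take its form with two uniform digits from [1]. Non-contiguous symbol sets occur in ANS [3], and Giesen [8] combined rANS with Walker's alias method [7]. That combination is the closest static precursor of DBC. Draper and Saad [15] use the same splitting of a uniform state to recycle randomness in sampling. Our contributions are the constant-time maintenance of the bijection and the one-pass construction.

Sampling from changing weights in constant *expected* time is known under various assumptions on the weights and the machine [16, 17, 18]. We borrow the classification of weights by magnitude from this work. These samplers use rejection, so they do not supply the bijection that a coder needs.

The ledger is a form of global rebuilding [19], and the packed arithmetic follows Fredman and Willard [6]. HFT resembles the subtraction of bijections in the Garsia–Milne involution principle [20]. That principle may require many iterations, whereas the spare mass $\mathbf c$ lets HFT finish in a constant number of steps. The carry counter and the cut used in Sec. 3.2 are standard devices of arithmetic and range coding.

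## 6 Conclusions and Discussions

We have shown that an arbitrarily changing table of word-sized integer weights can be coded in constant time per operation, with $O(w)$ bits of total redundancy. The logarithmic cost of the standard adaptive coders comes from keeping the symbols in ordered intervals, which compression does not require.

The results are asymptotic. We have not implemented DBC, and its constants are considerably larger than those of a Fenwick tree. A model that rewrites all $\sigma$ weights at every step, such as a dense softmax, still pays for $\sigma$ updates. It remains open whether the bounds of Theorem 7 can be achieved deterministically with $O(w)$ total redundancy.

## Appendix A: Proofs

### A.1 Correctness of HFT (Proposition 1)

**Part 1.** For $\mathbf b+\mathbf c$, send $(e,r)$ to $\varphi_{\mathbf b}(e,r)$ if $r<b_e$, and to $W_{\mathbf b}+\varphi_{\mathbf c}(e,r-b_e)$ otherwise. For $B\mathbf c$, send it to $B\varphi_{\mathbf c}(e,\lfloor r/B\rfloor)+(r\bmod B)$. Both maps are bijections that can be inverted in constant time.

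**Part 2.** Call the position $\varphi_{\mathbf b}(e,i)$ a hole if $i<h_e$. Forward Line 1 of Alg. 1 maps the pairs with $r\ge c_e$ bijectively onto the positions of $[W_{\mathbf b}]$ that are not holes.

The other pairs correspond bijectively to the values $z\in[W_{\mathbf c}]$. Since $W_{\mathbf h}\le W_{\mathbf c}$, every $z\in[W_{\mathbf h}]$ occurs, and Line 3 maps these values bijectively onto the holes. Line 4 maps the remaining values onto the integers in $[W_{\mathbf b},\,W_{\mathbf b}+W_{\mathbf c}-W_{\mathbf h})$.

The three images partition the required range. The inverse algorithm determines which image contains $y$ and reverses the corresponding map.

**Part 3.** If $s$ lies in group $G$, send $(s,r)$ to $\varphi_{\rm totals}(G,\varphi_G(s,r))$. This is a composition of two bijections, each invertible in constant time. ∎

### A.2 Size of a Ledger (Proposition 2)

Each symbol points to its live record. Each record stores its symbol, its generation and its list positions. The live records of a generation are also kept in a doubly linked list. Every prescribed step then makes $O(1)$ changes.

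To number $\mathbf 1_{\rm live}$, keep the present symbols in an array with back pointers. A deletion moves the last entry into the vacant cell.

Call the period between consecutive discards a *phase*. Suppose a phase begins with $k_0$ symbols, all in the old generation. Each operation transfers two of them or exhausts them, so the phase has at most $k_0/2+1$ operations. Throughout the phase, including its end, the number of symbols therefore satisfies $k\ge k_0/2-1$. Equivalently, $k_0\le2k+2$.

The new generation receives at most $k_0$ transfers and $k_0/2+1$ insertions. Its size is thus at most $3k_0/2+1\le3k+4$. Applying this bound at the end of the previous phase shows that the old generation has at most $3k_0+4\le6k+10$ records. In the first phase it is empty. The total is at most $9k+14$. ∎

### A.3 Many Similar Weights (Proposition 3)

Keep a ledger. Give a record of weight $x$ the length

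$$\ell=x-(\kappa-1)B\in[B,2B).$$

In each of the four lists, lay the records end to end and store their starting positions. For each multiple of $B$ below the total length, also store the record that covers it. An append adds at most two such entries.

A position $y$ belongs either to the record covering $B\lfloor y/B\rfloor$ or to the next record, because all lengths are at least $B$. Hence the length vector of each list, extended by zero to the other records, is fast.

Let $\mathbf b$ be the sum of the two issue-list vectors and $\mathbf h$ the sum of the two death-list vectors. Let $\mathbf c=(\kappa-1)B\,\mathbf 1_{\rm live}$. These vectors are fast, and $\mathbf h\le\mathbf b$. The vector $\mathbf c+\mathbf b-\mathbf h$ equals the weight on each live record and zero on each dead one.

For $k=0$ there is nothing to number. For $k\ge1$, Proposition 2 gives

$$W_{\mathbf h}\le2B(8k+14)\le44Bk\le(\kappa-1)Bk=W_{\mathbf c}.$$

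Proposition 1(2) applies. The pointers between symbols and live records turn the result into a numbering of the symbols. ∎

### A.4 Few Arbitrary Weights (Proposition 4)

**Packed vectors.** Suppose $k$ nonnegative integers with sum below $2^{f-1}$ occupy consecutive $f$-bit fields of an $O(w)$-bit integer $V$. Put $J=(2^{kf}-1)/(2^f-1)$, which has a one in each field. The fields of $S=VJ\bmod2^{kf}$ are the prefix sums, since no field overflows.

For $0\le z<2^{f-1}$, consider $(2^{f-1}+z)J-S$. No borrow crosses a field boundary. The top bit of a field is set exactly when the corresponding prefix sum is at most $z$. These fields form an initial segment, so a mask and a leading-bit operation count them.

Thus we can read and search the prefix sums in constant time. In particular, the packed vector is fast.

**Parameters.** Keep all $m$ symbols in a ledger, including those of weight zero. An update is a deletion followed by an insertion. Put

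$$M=9m+14,\qquad g=\lceil\log M\rceil,\qquad f=2g+2,\qquad d=Mf,\qquad K=\lceil w/d\rceil.$$

The ledger has at most $M$ records. Moreover $2^d\ge3M$, $md=O(w)$ and $Kd=O(w)$. We view each weight as $K$ digits in base $2^d$. The periodic bit masks used below are computed during set-up.

If $W=0$ there is nothing to number. Otherwise a query chooses

$$j=\max\{0,\lfloor(\log W)/d\rfloor-1\},\qquad B=2^{jd}.$$

This choice ensures that

$$W<2^{2d}B,\qquad\text{and}\qquad W\ge2^dB\ \text{ if }j\ge1. \tag{2}$$

**Coarse parts.** For each $i\in[K]$, keep a packed vector $V_i$ with $m$ fields of $2d+1$ bits. Its entry for $s$ is $\lfloor a_s/2^{id}\rfloor$ if $a_s<2^{(i+2)d}$, and zero otherwise.

This entry is nonzero only if $2^{id}\le a_s<2^{(i+2)d}$. At most two values of $i$ satisfy this condition, and the leading bit of $a_s$ identifies them. An update therefore changes at most four fields.

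By Eq. (2), $V_j$ holds $\lfloor a_s/B\rfloor$ for every $s$, and its sum is below $2^{2d}$. So $V_j$ is fast. This settles the case $j=0$, and we now assume $j\ge1$.

**Prefix sums of remainders.** Consider one of the four lists, with recorded weights $x_1,\dots,x_k$, where $k\le M$. Give its records the lengths

$$\ell_t=B+(x_t\bmod B),$$

and put $P_i=\sum_{t\le i}\ell_t$. We must compute $P_i$ although $B$ was unknown when the records were appended.

Let $x^{\rm ev}$ and $x^{\rm od}$ be obtained from $x$ by keeping only its even-indexed and only its odd-indexed digits, respectively. With record $i$, store

$$E_i=\sum_{t\le i}x_t^{\rm ev},\qquad O_i=\sum_{t\le i}x_t^{\rm od}.$$

These take constant time per append. The digits in any one position sum to less than $M2^d\le2^{2d}$. Within $E_i$ or $O_i$, the sums for different positions therefore occupy disjoint ranges of bits.

Let $j_0$ and $j_1$ be the least even and the least odd integer that are at least $j$. Then

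$$P_i=iB+(E_i\bmod2^{j_0d})+(O_i\bmod2^{j_1d}). \tag{3}$$

**Searching the remainders.** Let $\tau_{t,i}$ be the leading $g$ bits of the $d$-bit digit $i$ of $x_t$. Each list keeps one $Kd$-bit integer $T$ that holds $\tau_{t,i}$ at bit offset $id+(t-1)f$. These fields are disjoint because $Mf=d$.

When $x_t$ is appended, all its fields move by the same distance from their places in $x_t$. One mask, one shift and one addition therefore update $T$.

The $d$ bits of $T$ starting at offset $(j-1)d$ form the packed vector $(\tau_{t,j-1})_t$. Add $2^g$ to each of its first $k$ fields. The resulting sum is below $M2^{g+1}\le2^{f-1}$. Define

$$\tilde\ell_t=(2^g+\tau_{t,j-1})B/2^g,\qquad \tilde P_i=\sum_{t\le i}\tilde\ell_t.$$

We have $B\le\tilde\ell_t\le\ell_t<\tilde\ell_t+B/2^g$. Since $k\le2^g$, it follows that $\tilde P_i\le P_i<\tilde P_i+B$.

Given $y<P_k$, search the packed vector with $z=\lfloor2^gy/B\rfloor<2^{f-1}$. This finds the largest $i\in\{0,\dots,k\}$ with $\tilde P_i\le y$. Any index $i'$ with $P_{i'}\le y$ satisfies $i'\le i$. If $i\ge1$, then also

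$$P_{i-1}<\tilde P_{i-1}+B\le\tilde P_i\le y.$$

The largest index with $P_{i'}\le y$ is therefore $i$ or $i-1$, and Eq. (3) decides which. Hence the length vector of each list is fast.

**Filling the holes.** Let $\mathbf b$ be the sum of the two issue-list vectors. Let $\mathbf h$ be the sum of the two death-list vectors and $B\,\mathbf 1_{\rm live}$. Let $\mathbf c$ be $BV_j$, placed on the live records. These vectors are fast, and $\mathbf h\le\mathbf b$.

The vector $\mathbf c+\mathbf b-\mathbf h$ is zero on dead records. On a live record of weight $x$, it equals $B\lfloor x/B\rfloor+(x\bmod B)=x$. Finally, Eq. (2) gives

$$W_{\mathbf c}\ge W-mB\ge(2^d-m)B\ge2MB\ge W_{\mathbf h}.$$

Proposition 1(2) applies. The structure occupies $O(M+K)=O(w)$ words and is initialized in $O(w)$ time. ∎

### A.5 The Full Numbering (Theorem 5)

Omit symbols of weight zero. Each weight $x$ with $1\le x<128$ forms its own class, with index $x$. The vector of such a class is a multiple of an indicator vector, so it is fast by Propositions 1 and 2.

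For $x\ge128$, put $B=2^{\lfloor\log x\rfloor-6}$ and $\kappa=\lfloor x/B\rfloor\in\{64,\dots,127\}$. Assign $x$ to the class with index $64\log B+\kappa<64w$. Proposition 3 applies to this class.

Place the classes at the leaves of a complete $m$-ary tree of height three, with unused leaves of weight zero. Each internal node keeps the totals of its children using Proposition 4. Three applications of Proposition 1(3) give a fast numbering of all symbols.

An update deletes the symbol from its old class and then inserts it into its new class. This causes at most six updates at internal nodes. The internal nodes occupy $O(m^2w)=O(w^2)$ words in total.

It remains to allocate the resizable arrays. There are $O(w)$ of them, each of length $O(\sigma)$, and their total length is $O(\sigma+w)$. An array changes length only at its end or is discarded entirely.

Divide memory into pages of $\lceil\sqrt\sigma\rceil$ entries, drawn from a common free list. Give each array a fixed table of $O(\sqrt\sigma)$ page pointers. Also chain its pages together, so that discarding it is a single splice onto the free list. Every array operation now takes worst-case constant time, and each array wastes at most one page.

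The total space is $O(\sigma+w\sqrt\sigma+w^2)=O(\sigma+w^2)$. Initializing it and inserting the initial weights takes the same order of time. ∎

### A.6 Two-Pass DBC (Theorem 6)

Since $W\delta(N)\le2^{-2w}N$, Eq. (1) gives

$$Wq_t\le N_{t-1},\qquad(1-2^{-2w})\,p_tN_{t-1}\le N_t\le p_tN_{t-1}. \tag{4}$$

Put $\delta_t=\delta(N_{t-1})$. These are nonincreasing powers of two, and $q_t$ is a multiple of $\delta_t$.

**P1.** Suppose $X_t\in[0,N_t)$. Then $r\in[a_{s_t}]$, so $y\in[W]$ is defined, and

$$X_{t-1}\in[yq_t,(y+1)q_t)\subseteq[0,N_{t-1}).$$

By backward induction, the encoder is well defined and $X_0\in[0,1)$. Every translation is a multiple of $\delta_n$, so the codeword represents $X_0$ exactly.

Suppose the decoder has recovered $s_1,\dots,s_{t-1}$ and $X_{t-1}$. It has made the same updates as the encoder, so it has the same $\varphi_t$ and $q_t$. The display shows that it obtains the same $y$, and hence recovers $s_t$ and $X_t$.

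Step $t$ inspects and modifies only $\lfloor X/\delta_t\rfloor$. The lower bits are still those of $X_0$. The decoder therefore needs exactly the first $\log(1/\delta_t)$ bits by step $t$, and stops at the end of the codeword.

**P2.** By Eq. (4) and $n<2^w$,

$$N_{n-1}\ge N_n\ge(1-n2^{-2w})\,2^{-L^*}\ge2^{-L^*-1}.$$

The length of the codeword is $3w-\lfloor\log N_{n-1}\rfloor\le L^*+3w+2$.

**P3.** The working integer $\lfloor X/\delta_t\rfloor$ is below $2^{3w+1}$. The numbers $N_t$ and $q_t$ are stored as $O(w)$-bit significands with $O(w)$-bit exponents.

Eq. (4) gives $N_t\ge2^{-w-1}N_{t-1}$, so consecutive units differ by $O(w)$ bit positions. Between steps, the decoder shifts that many input bits into its working integer. The backward encoder shifts the same bits out, and never changes them again.

Each step makes one query to the structure of Theorem 5. Each update overwrites $O(1)$ cells, so it can be recorded and undone in constant time and space. ∎

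### A.7 One-Pass DBC (Theorem 7)

**The numbering in an interval stretch.** At the start of the stretch, both sides build two structures from the current weights in $O(\Lambda)$ time:

- Doubly linked lists of the positive-weight symbols, one for each value of $\lfloor\log a_s\rfloor$, together with a word marking the nonempty lists.
- The sums of the weights over consecutive groups of $\lceil\sqrt\sigma\rceil$ symbols.

Both take constant time per update. The structure of the fast stretch is left unchanged until Step 5.

Let $s^*$ be the head of the highest nonempty list. Put $s^*$ first and the other symbols in increasing order, and let $C_s$ be the total weight preceding $s$.

Coding $s^*$ takes constant time, since $C_{s^*}=0$ and the decoder only tests whether $y<a_{s^*}$. Any other symbol takes $O(\sqrt\sigma)$ time, by scanning the group sums and then one group.

If $s_t\ne s^*$, then $a_{s^*}>a_{s_t}/2$, so $p_t<2/3$. The stretch starts with $N<2^{3w+1}\rho$ and ends once $N\le2^{-2w}\rho$. It therefore contains only $O(w)$ such symbols, at a total cost of $O(w\sqrt\sigma)=O(\Lambda)$.

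**P1.** The values of $N$, $A$, $\rho$ and $q_t$, and the boundaries of the stretches, depend only on $\theta$ and the part of the message already processed. Both sides know them.

Each event has a backward map from $[0,N_{\rm after})$ into $[0,N_{\rm before})$. For a symbol, it is the map of Alg. 2. For a shift, it adds $\theta\rho<\rho$. For a cut, it adds the change in $A$.

Set $X=0$ after the last symbol and compose all these maps to define $X_0$. As in A.6, the decoder inverts them in order and recovers the message from $X_0$. We must show that Alg. 3 computes this number.

Let $G$ be the backward map of a round's fast stretch. Every $q_t$ in that stretch is a multiple of $\rho$. Two points in the same cell $[i\rho,(i+1)\rho)$ thus have the same digit $r$, receive the same translation, and again lie in a common cell. By induction, $G$ is a translation on each cell.

Steps 2–4 together have the backward map $X\mapsto X+A$. After Step 4, the interval $[A,A+N)$ lies in one cell. Therefore

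$$X_{\rm start}=G(A+X_{\rm end})=G(A)+X_{\rm end}. \tag{5}$$

Eq. (5) also holds in the last round, where $X_{\rm end}=0$. Hence $X_0$ is the sum of the values $G(A)$ over all rounds, which is what Step 5 accumulates.

**P2.** Put $\nu(N)=2^{-2w}\delta(N)$. The range $N$ never increases. Inspection of the three kinds of event shows that $N$, $A$ and all translations made so far are multiples of the current $\nu(N)$. The encoder writes $X_0$ to $\log(1/\nu(N_{\rm final}))$ places, which represents it exactly.

There are $n$ symbols and at most $n$ shifts, since every interval stretch contains a symbol. A symbol satisfies Eq. (4), and a shift multiplies $N$ by at least $1-2^{-3w}$. A cut multiplies $N$ by at least $1/2$. If there are $\chi$ cuts, then

$$N_{\rm final}\ge(1-2n2^{-2w})\,2^{-L^*-\chi}\ge2^{-L^*-\chi-1}.$$

With the header, the output length is

$$2w+5w-\lfloor\log N_{\rm final}\rfloor\le L^*+7w+2+\chi.$$

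Each cut follows its own complete fast stretch, so $\chi\le(n+u)/\Lambda$.

For the probability bound, consider the forward computation with all cuts omitted. In it, the round boundaries and the quantities $\rho$, $N$ and $A-\theta\rho$ do not depend on $\theta$.

A round calls for a cut exactly when $(-A\bmod\rho)\in(0,N)$. As $\theta$ varies, $-A\bmod\rho$ runs through $2^{2w}$ equally spaced values. Since $N\le2^{-2w}\rho$, at most one of them lies in $(0,N)$.

There are at most $n$ completed rounds, and the actual computation agrees with this one until its first cut. Therefore

$$\Pr[\chi>0]\le n2^{-2w}\le2^{-w}.$$

**P3.** The decoder keeps only $\lfloor X/\nu(N)\rfloor$, which has $O(w)$ bits. During Steps 2–4, $N$ shrinks by a factor of $2^{O(w)}$ in total, so $A/\nu(N)$ also has $O(w)$ bits.

The encoder records $O(\Lambda)$ words in a fast stretch. It computes $G(A)$, a number of $O(\Lambda)$ words, in $O(\Lambda)$ time as in A.6. A round thus costs $O(\Lambda)$ plus a constant per operation. Every round except the last contains at least $\Lambda$ operations, so the total is $O(n+u+\Lambda)$.

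It remains to accumulate the output in bounded memory. Let $Z$ be the sum after a completed round. By Eq. (5), $Z\le X_0<Z+N$. Let $e$ be the largest integer with $N\le2^{-e}$. Then

$$\lfloor2^eX_0\rfloor\in\{\lfloor2^eZ\rfloor,\ \lfloor2^eZ\rfloor+1\}.$$

Among the first $e$ bits of $Z$, those before the last zero are therefore final and can be written out. The unwritten part consists of at most one zero, a run of ones stored as a counter, and $O(w)$ bits after position $e$.

The next summand is below $2^{-e}$, so it sends at most one carry into the run. Adding it takes $O(\Lambda)$ time, plus the time to write the bits that become final. The whole output has $O(n)$ words, so writing it stays within the stated time bound. ∎

### A.8 Ordered Intervals (Proposition 8)

We use the following consequence of [5, Theorem 2.1]. With cells of $w=\Omega(\log k)$ bits, any structure that maintains $k$ integers under assignments of $\Omega(w)$-bit values and answers prefix-sum queries needs $\Omega(\log k)$ amortized probes per operation.

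Put $k=\lfloor\sigma^{\gamma/3}\rfloor$. Store an array of $k$ integers from $[k]$ as the first $k$ weights, and set the other weights to zero. These integers have $\Theta(w)$ bits. Maintain $W$ separately; if it is zero, all prefix sums are zero.

Otherwise let $F=\sum_{i<s}a_i/W$. Summing the assumed inequalities on each side of $\lambda_s$ gives

$$\lambda_s\ge(1-\varepsilon)F,\qquad1-\lambda_s\ge(1-\varepsilon)(1-F).$$

Hence $|\lambda_s-F|\le\varepsilon$. For large $\sigma$, we have $\varepsilon W\le\sigma^{-\gamma}k^2<1/2$, so rounding $W\lambda_s$ gives the exact prefix sum. The structure therefore needs $\Omega(\log k)=\Omega(\log\sigma)$ amortized probes per operation. ∎
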